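# Optimal Noise-Floor Exponents of Linear Time-Invariant Federated Learning with Random Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how low the noise floor of federated learning (FL) over noisy links can be for linear time-invariant algorithms. The clients run a common program and are scheduled independently with probability $p<1$. The server sees only the sum of their messages and stores $m$ model-sized vectors. The convergence rate and transmit power are fixed, while client memory and message length are unrestricted. Let $\sigma^2$ be the link noise variance. On a least-squares benchmark, as $\sigma\to0$, the smallest mean-square error floor is, up to logarithmic factors,

$$\sigma^{\frac43(1-4^{-m})}$$

if unscheduled clients stay frozen, and

$$\sigma^{\frac{4m}{2m+1}}$$

if they may update continually and the downlink carries the global model. In both classes, therefore, the floor is never proportional to the noise variance. Moreover, one server vector with continual local updates outperforms any fixed number of vectors without them. Two ADMM-type algorithms attain these exponents for all smooth strongly convex losses, with noise on both links.

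## I. Introduction

In federated learning (FL), a server trains a model on data that stay with its clients [2]. Typically, only a random subset of the clients is available in each round, and wireless links add noise to the messages. Random scheduling alone need not limit accuracy. Methods with control or dual variables, such as SCAFFOLD [3], FedDyn [4], and FedDR [5], remove the sampling error by letting the server accumulate increments sent by the clients. However, the server then accumulates the link noise as well.

The known remedies have a cost. The analyses in [6], [7] control the signal-to-noise ratio so that the effective noise becomes small. The method in [8] uses time-varying parameters and keeps one estimator per client at the server. In [9], the noise is attenuated at the expense of the convergence rate.

The consensus literature contains the closest related ideas. Noise makes ordinary averaging drift as a random walk [10]. Time-invariant schemes that avoid this drift exist [11], [12], but the equilibria of the known self-healing methods depend on the graph, and [12] handles lost packets with per-neighbor memory. Another standard device is a leaky integrator, which trades drift for bias [13], [14]. Lower bounds relating speed to noise amplification are known for centralized momentum methods [15]. We know of no corresponding bound for FL with random scheduling.

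Lari, Arablouei, Gogineni, and Werner [1] sought noise robustness with fixed parameters, random scheduling, and few resources. Their algorithm, RERCE-Fed, is based on the alternating direction method of multipliers (ADMM). They state a steady-state mean-square error (MSE) that is affine in the link noise variances. They also observe in simulations that the error drops when unscheduled clients keep updating. That variant additionally stores a per-client table at the server, and they do not analyze it. Their work raises two questions. What is the lowest floor that a server with little memory can achieve? Do continual local updates help in themselves?

In this paper, we answer both questions for linear time-invariant algorithms with a common client program, independent scheduling, and a server that observes the sum of the messages and stores $m$ vectors. The rate and the transmit power are held fixed. Define

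$$\alpha^{\rm F}_m=\frac43\left(1-4^{-m}\right),\qquad \alpha^{\rm C}_m=\frac{4m}{2m+1}.\tag{1}$$

Our contributions are as follows.

- We prove that, up to logarithms, the floor on a scalar least-squares problem is at least $\sigma^{\alpha^{\rm F}_m}$ if unscheduled clients are frozen. With continual updates, it is at least $\sigma^{\alpha^{\rm C}_m}$ if the server broadcasts its global model. Both bounds allow any client memory and message length, and hold even with a perfect downlink.
- We construct ADMM-type algorithms that attain both exponents for every $m$ and all smooth strongly convex losses, with noise on both links.
- We deduce that continual local updates give a polynomial gain. We also show that any algorithm in these classes that converges linearly to the exact solution over ideal links, with bounded power, diverges under uplink noise.

Section II sets up the problem, and section III presents the algorithms. Section IV gives the matching bounds, and section V concludes. The longer proofs are in the appendices.

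## II. Federated Learning over Noisy Links

### A. System Model

There are $K$ clients with losses $f_k:\mathbb R^L\to\mathbb R$, and $w^\star$ minimizes $\sum_kf_k$. We write $a_{k,n}=1$ if client $k$ is selected in round $n\ge0$, and $a_{k,n}=0$ otherwise. A selected client receives the broadcast with additive noise $\zeta_{k,n}$. Its reply $u_{k,n}$ reaches the server with additive noise $\eta_{k,n}$. We define $u_{k,n}$ for every client as the message it would send if selected. As in the analysis of [1], we assume the following.

**A1:** The entries of all $\eta_{k,n}$ and $\zeta_{k,n}$ are independent and zero-mean, with variances $\sigma_\eta^2$ and $\sigma_\zeta^2$. They are independent of the data and the schedule.

**A2:** The $a_{k,n}$ are independent Bernoulli variables with mean $p\in(0,1)$, independent of the data.

### B. Noise Accumulation

We first note that RERCE-Fed does not have a finite floor. Let the losses be quadratic with Hessians $H_k$, and let the selected set $\mathcal S_n$ have exactly $\mathcal C$ clients, as in [1, Algorithm 1]. With $s_n=2w_n-w_{n-1}$, the recursions are

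$$(H_k+\rho I)w_{k,n+1}=H_kw_{k,n}+\rho(s_n+\zeta_{k,n}),\quad k\in\mathcal S_n,$$

$$w_{n+1}=\frac1{\mathcal C}\sum_{k\in\mathcal S_n}(w_{k,n+1}+\eta_{k,n}),$$

and the other local models are unchanged. Summing the first recursion over $\mathcal S_n$ shows that

$$w_n-w_{n-1}+\frac1{\rho\mathcal C}\sum_{k=1}^KH_kw_{k,n}$$

has increments $\mathcal C^{-1}\sum_{k\in\mathcal S_n}(\zeta_{k,n}+\eta_{k,n})$. It is thus a random walk. The iterates have unbounded MSE, so the finite steady-state expression in [1] cannot hold for noisy links. We use no result of [1] below.

### C. Linear Time-Invariant Algorithms

Our lower bounds use the following *benchmark*: $L=1$, $K\ge2$, and $f_k(w)=\frac12(w-\theta_k)^2$, where the $\theta_k$ are independent uniform signs. Thus $w^\star=\frac1K\sum_k\theta_k$.

A *linear time-invariant (LTI) algorithm* has a server state $x_n\in\mathbb R^m$, client states $c_{k,n}\in\mathbb R^d$, and messages $u_{k,n}\in\mathbb R^q$. It starts from $x_0=0$ and $c_{k,0}=\theta_kc_0$, and obeys

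$$
\begin{aligned}
\tilde s_{k,n}&=Dx_n+\zeta_{k,n},\\
u_{k,n}&=Uc_{k,n}+V\tilde s_{k,n},\\
c_{k,n+1}&=Jc_{k,n}+a_{k,n}(Fc_{k,n}+G\tilde s_{k,n}),\\
x_{n+1}&=Ax_n+\frac1KB\sum_{k=1}^Ka_{k,n}(u_{k,n}+\eta_{k,n}),\\
w_n&=h^\top x_n.
\end{aligned}\tag{2}
$$

All coefficients and all dimensions other than $m$ are arbitrary, and may depend on $K$, $p$, and the noise variances. A client can reuse its data by storing $\theta_k$ in its state.

We call the algorithm *frozen* if $J=I$. A general $J$ allows *continual local updates*. The algorithm *broadcasts its model* if $D=h^\top$. With fixed parameters and aggregation weights, FedAvg, SCAFFOLD, FedDyn, and RERCE-Fed all have frozen recursions of the form (2) on the benchmark.

### D. Noise Floor

Since $\mathbb E(w^\star)^2=1/K$, the normalized MSE is $\mathrm{NMSE}_n=K\,\mathbb E(w_n-w^\star)^2$. Fix $\Gamma\ge1$, $\lambda\in(0,1)$, and $P>0$. We say that an algorithm has *floor* $\mathcal E$ if, for all $k$ and $n$,

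$$\mathrm{NMSE}_n\le\Gamma\lambda^{2n}+\mathcal E,\qquad \mathbb E\|u_{k,n}\|^2\le P.\tag{3}$$

Fixing the rate rules out suppressing the noise by slow averaging. Fixing the power rules out suppressing it by amplification.

## III. ADMM with Cascaded Leaky Aggregation

We now consider general losses.

**A3:** Each $f_k$ is $\mu$-strongly convex, with $\mu>0$, and has a $\beta$-Lipschitz gradient.

### A. Local Step

We use the Peaceman–Rachford form of ADMM, as in FedSplit [16]. Set $\rho=\sqrt{\mu\beta}$ and

$$\mathcal R_k(v)=2\arg\min_w\Big\{f_k(w)+\frac\rho2\|w-v\|^2\Big\}-v.$$

Under A3, $\mathcal R_k$ is Lipschitz with constant $\gamma=(\sqrt\beta-\sqrt\mu)/(\sqrt\beta+\sqrt\mu)$ [17, Theorem 1]. Client $k$ stores a vector $y_{k,n}$, initially zero. When selected, it replaces this vector by

$$\hat y_{k,n}=\mathcal R_k\big(2(w_n+\zeta_{k,n})-y_{k,n}\big).\tag{4}$$

The vectors $y_k^\star=w^\star-\nabla f_k(w^\star)/\rho$ have average $w^\star$ and satisfy $y_k^\star=\mathcal R_k(2w^\star-y_k^\star)$. The server must therefore keep $w_n$ close to the average of the $y_{k,n}$.

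Let $\Omega^2\ge\frac1K\sum_k\|y_k^\star\|^2$ be a known positive bound, and let $\sigma=\max\{\sigma_\eta,\sigma_\zeta\}$. For a target exponent $\alpha$, we set

$$\delta^2=(\sqrt L\,\sigma/\Omega)^\alpha.\tag{5}$$

### B. Aggregation at the Server

The server stores $x=(x^1,\dots,x^m)$ with $x^i\in\mathbb R^L$, and broadcasts $w_n=x_n^1$. Given leaks $\epsilon_i\in(0,1)$ and gains $T_i\ge1$, define

$$(Ax)^i=(1-\epsilon_i)x^i+\epsilon_ix^{i+1},\qquad x^{m+1}=0.$$

Starting from $x_0=0$, the server computes

$$x^i_{n+1}=(Ax_n)^i+\frac1{KT_i}\sum_ka_{k,n}(u^i_{k,n}+\eta^i_{k,n}).\tag{6}$$

Each register forgets old noise, and the next register replaces the signal that leaks with it. Each client keeps a record $c=(c^1,\dots,c^m)$ of its own contribution to the registers. The record starts at zero, and we put $c^{m+1}=0$.

### C. Frozen Clients

A frozen client does not know how long it has been idle. It compensates for the expected leakage over $1/p$ rounds.

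> **Algorithm 1 (frozen clients).** Take $\alpha=\alpha_m^{\rm F}$ in (5), and set
> $$T_i=\delta^{-2(4^{i-1}-1)/(4^m-1)}\quad(i\le m+1),\qquad\epsilon_i=\delta/\sqrt{T_{i+1}}\quad(i\le m).$$
> **Selected client:** Compute $\hat y$ by (4). For $i=1,\dots,m$, send
> $$u^i=\hat y-c^i-(T_i\epsilon_i/p)(c^{i+1}-c^i).$$
> Then set $y\leftarrow\hat y$ and $c^i\leftarrow c^i+(\hat y-c^i)/T_i$ for all $i\le m$.
>
> **Other clients:** Do nothing.
>
> **Server:** Apply (6).

The deeper registers are loaded slowly. Their inputs are small, so they can be amplified by $T_i$ within the power budget.

### D. Continual Local Updates

A client that keeps updating can follow the leakage of its contribution exactly.

> **Algorithm 2 (continual local updates).** Take $\alpha=\alpha_m^{\rm C}$ in (5), and set $T_i=1$ and $\epsilon_i=\delta^{1/m}$.
>
> **Selected client:** Compute $\hat y$ by (4). For $i=1,\dots,m$, send $u^i=\hat y-(Ac)^i$. Then set $y\leftarrow\hat y$ and $c^i\leftarrow\hat y$ for all $i\le m$.
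>
> **Other clients:** Set $c\leftarrow Ac$.
>
> **Server:** Apply (6).

The cascade makes the leakage error of order $\epsilon_i^m$, much as higher-order noise shaping reduces quantization error [18]. The idle updates can be deferred if the client knows the elapsed time. Elapsed time is used in [19] for a different purpose, namely to correct uneven availability.

## IV. Performance Analysis

We write $X\lesssim Y$ for $X\le CY$, where $C$ depends only on the parameters listed in the theorem being proved.

### A. Mean-Square Convergence

**Theorem 1:** Assume A1–A3. Let $\alpha=\alpha_m^{\rm F}$ for Algorithm 1 and $\alpha=\alpha_m^{\rm C}$ for Algorithm 2. There are $C,\delta_*>0$, depending only on $m$, $p$, and $\beta/\mu$, such that if $0<\delta\le\delta_*$, then for all $K\ge1$ and $n\ge0$,

$$\mathbb E\|w_n-w^\star\|^2\le2\Omega^2\big(1-p(1-\gamma)\big)^n+C\,\Omega^{2-\alpha}(\sqrt L\,\sigma)^\alpha,$$

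and $\frac1K\sum_k\mathbb E\|u_{k,n}\|^2\le C\Omega^2$.

*Proof:* See Appendix A.

### B. Lower Bound on the Noise Floor

**Theorem 2:** Assume A1–A2. Consider an LTI algorithm on the benchmark, in one of the following cases.

- (a) It is frozen, with any downlink. Set $\alpha=\alpha^{\rm F}_m$.
- (b) It broadcasts its model, with any $J$. Set $\alpha=\alpha^{\rm C}_m$.
- (c) Both $J$ and the downlink are arbitrary, and $K\ge m+d$. Set $\alpha=\alpha^{\rm C}_{m+d}$.

There are $c,\kappa,\sigma_*>0$, depending only on $m,p,\Gamma,\lambda,P$, and also on $d$ in case (c), with the following property. If $\sigma_\eta=\sigma\in(0,\sigma_*]$, $\sigma_\zeta\ge0$, and the algorithm has floor $\mathcal E$, then

$$\mathcal E\ge\frac{c\,\sigma^\alpha}{\log^\kappa(1/\sigma)}.$$

We reduce the theorem to a statement about the noise-free algorithm. Let $\bar F=J+pF$. Suppose that $i$ given clients are kept unselected while the others follow A2. By independence, the mean of the server state and the mean of the average state of the other clients evolve under

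$$M_i=\begin{bmatrix}A+p(1-\frac iK)BVD&p(1-\frac iK)BU\\ pGD&\bar F\end{bmatrix}.$$

Define the row vectors

$$g_j^{[i]}=p\,[h^\top\ \ 0]\,M_i^{j-1}\begin{bmatrix}B\\0\end{bmatrix},\quad j\ge1,$$

and let $g_j^{[i]}=0$ for $j\le0$. Put

$$g_j=g_j^{[0]},\qquad R=\sum_{j\ge1}\|g_j\|^2,\qquad\bar u_t=U\bar F^tc_0.$$

We call $R$ the *noise gain*. Given the schedule, $w_n$ is linear in the data and the noise, and its coefficient on $\eta_{k,t}$ has mean $g_{n-t}/K$. By A1 and Jensen's inequality,

$$\mathrm{NMSE}_n\ge\sigma_\eta^2\sum_{j\le n}\|g_j\|^2.\tag{7}$$

In the lower bounds, $\delta$ is a free accuracy parameter.

**Proposition 1:** In each case of Theorem 2, suppose that (3) holds over noise-free links with $\mathcal E=\delta^2$. If $\delta>0$ is below a sufficiently small constant, then

$$R\gtrsim\delta^{2-4/\alpha}\log^{-\kappa}(1/\delta)$$

for a constant $\kappa$.

*Proof:* See Appendices B–D.

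*Proof of Theorem 2:* Put $\delta=\max\{\sqrt{\mathcal E},\sigma\}$. We may assume that $\delta$ is small, since otherwise $\mathcal E\gtrsim1$. By A1 and linearity, removing the noise cannot increase the left-hand sides of (3). Proposition 1 and (7) therefore give

$$\delta^2/\sigma^2\ge R\gtrsim\delta^{2-4/\alpha}\log^{-\kappa}(1/\sigma).$$

Since $\alpha<2$, we obtain $\delta^2\gtrsim\sigma^\alpha\log^{-\kappa}(1/\sigma)$. For small $\sigma$ this forces $\delta>\sigma$, so $\delta^2=\mathcal E$. ∎

### C. Optimal Exponents

**Corollary 1:** Assume A1–A2, and fix $m$, $K\ge2$, $\Gamma\ge2$, $\lambda^2\in[1-p,1)$, and $P>0$. Let $\mathcal E^{\rm F}_m(\sigma)$ be the infimum of the floors of frozen LTI algorithms on the benchmark with $\sigma_\eta=\sigma$. Let $\mathcal E^{\rm C}_m(\sigma)$ be the infimum over LTI algorithms that broadcast their model. For small $\sigma$ and $\bullet\in\{\mathrm F,\mathrm C\}$,

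$$\frac{\sigma^{\alpha_m^\bullet}}{\log^\kappa(1/\sigma)}\lesssim\mathcal E^\bullet_m(\sigma)\lesssim\sigma^{\alpha_m^\bullet},$$

with constants independent of $K$ and $\sigma_\zeta$.

*Proof:* The lower bounds are Theorem 2. On the benchmark, $\gamma=0$ and $\mathcal R_k\equiv\theta_k$. Algorithms 1 and 2 then have the form (2) and ignore the downlink. Their error is the average of $K$ independent zero-mean terms, each distributed as the error with a single client. Theorem 1 with $K=1$ and $\Omega=1$ gives $\mathrm{NMSE}_n\le2(1-p)^n+C\sigma^\alpha$, with bounded power. To meet the budget $P$, scale the messages by a constant and undo the scaling at the server. This multiplies the effective $\sigma$ by a constant. ∎

The rate $1-p$ cannot be improved, because a client remains unheard for $n$ rounds with probability $(1-p)^n$. Table I lists the exponents.

**Table I.** Optimal exponent of $\sigma$ in the noise floor.

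| Server vectors $m$ | 1 | 2 | 3 | $m\to\infty$ |
|---|---|---|---|---|
| Frozen clients | 1 | 5/4 | 21/16 | 4/3 |
| Continual updates, model broadcast | 4/3 | 8/5 | 12/7 | 2 |

Since $\alpha_1^{\rm C}>\alpha_m^{\rm F}$ for every $m$, no fixed amount of server memory can replace continual local updates.

**Corollary 2:** Suppose that an algorithm in any case of Theorem 2 satisfies (3) with $\mathcal E=0$ over noise-free links. Then $\mathrm{NMSE}_n\to\infty$ for every $\sigma_\eta>0$.

*Proof:* Proposition 1 applies for all small $\delta$, so $R=\infty$. Now use (7). ∎

*Remark 1:* The obstruction comes from combining random scheduling with aggregation. If $p=1$, or if the server stores each client's latest message, then sending $\theta_k$ gives the floor $\sigma^2$.

*Remark 2:* If each upload is a single model-sized vector ($q=1$), the optimal exponents are $1$ for frozen clients and $4/3$ with continual updates, whatever the server memory and downlink. Indeed, Appendix C uses $m$ only as a bound on the rank of $B$. When $q=1$, the factorization (19) holds with $\Psi=1$ for any downlink, so the proof of case (b) applies with $m=1$. Algorithms 1 and 2 with $m=1$ match these bounds.

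## V. Conclusion and Future Work

We determined the optimal noise-floor exponent of LTI federated algorithms with independent scheduling and an aggregating server, for every server memory size. The exponent is $\frac43(1-4^{-m})$ for frozen clients, and $4m/(2m+1)$ for continual updates with model broadcast. Continual local updates, proposed in [1] on empirical grounds, thus have a provable benefit even without a per-client table.

The logarithmic factors remain open. So does the exact exponent for continual updates with an arbitrary downlink, where Theorem 2(c) gives only a bound in terms of total memory. Our lower bounds do not cover time-varying or nonlinear algorithms, client-specific coefficients, or scheduling with a fixed number of clients per round.

## Appendix A: Proof of Theorem 1

Rescale so that $\Omega=1$. Then $L\sigma^2=\delta^{4/\alpha}\le\delta^2$. Define

$$Y_n^2=\frac1K\sum_k\mathbb E\|y_{k,n}-y_k^\star\|^2,\qquad e_n=w_n-\frac1K\sum_ky_{k,n},\qquad\lambda_0=1-p(1-\gamma).$$

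The map $(y_k)_k\mapsto(\frac2K\sum_jy_j-y_k)_k$ is a linear isometry. Hence (4) gives

$$\frac1K\sum_k\mathbb E\|\hat y_{k,n}-y_k^\star\|^2\le\gamma^2\Big(Y_n+2\sqrt{\mathbb E\|e_n\|^2}+2\delta\Big)^2\le\gamma Y_n^2+C(\mathbb E\|e_n\|^2+\delta^2).\tag{8}$$

By A2, it follows that $Y_{n+1}^2\le\lambda_0Y_n^2+C(\mathbb E\|e_n\|^2+\delta^2)$.

We prove by induction that $\mathbb E\|e_n\|^2\le X:=C_1\delta^2$, where $C_1\ge1$ and $\delta$ is so small that $X\le1$. We have $e_0=0$. If the claim holds before time $n$, then

$$Y_t^2\le\lambda_0^t+CX,\qquad t\le n.\tag{9}$$

It suffices to deduce

$$\mathbb E\|e_n\|^2\le C_2(\delta^2+\delta X)\tag{10}$$

with $C_2\ge1$ independent of $C_1$. We then take $C_1=2C_2$ and $\delta\le1/(2C_2)$.

Regard $A$ as an $m\times m$ matrix. It describes a Markov chain that moves from $i$ to $i+1$ with probability $\epsilon_i$ and is killed on leaving $m$. The chain spends an expected time $1/\epsilon_i$ at $i$. Therefore

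$$0\le(A^j)_{1i}\le1,\qquad\sum_{j\ge0}(A^j)_{1i}^2\le1/\epsilon_i.\tag{11}$$

Put $\xi_t=x_t-\frac1K\sum_kc_{k,t}$.

*Algorithm 2.* Write $\epsilon=\delta^{1/m}$. Here $\xi_{t+1}=A\xi_t+\frac1K\sum_ka_{k,t}\eta_{k,t}$. By (11), $\mathbb E\|\xi_n^1\|^2\lesssim L\sigma^2/\epsilon=\delta^2$.

If client $k$ has never been selected, then $c^1_{k,n}=y_{k,n}=0$. If it was last selected in round $n-1-j$, then

$$y_{k,n}-c^1_{k,n}=\Pr\{\mathrm{Bin}(j,\epsilon)\ge m\}\,y_{k,n-j},$$

and this probability is at most $(j\epsilon)^m=j^m\delta$. The event of being idle in rounds $n-j,\dots,n-1$ is independent of $y_{k,n-j}$. By (9),

$$\frac1K\sum_k\mathbb E\|y_{k,n}-c^1_{k,n}\|^2\lesssim\delta^2\sum_{j\ge0}j^{2m}(1-p)^j\lesssim\delta^2.$$

The two estimates give (10).

*Algorithm 1.* Since $T_1=1$, we have $c^1_{k,t}=y_{k,t}$ and $e_t=\xi_t^1$. Substitution into (6) gives $\xi_{t+1}=A\xi_t+\omega_t$, where

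$$\omega_t^i=\frac1K\sum_k\Big[\Big(1-\frac{a_{k,t}}p\Big)\epsilon_i(c^{i+1}_{k,t}-c^i_{k,t})+\frac{a_{k,t}}{T_i}\eta^i_{k,t}\Big].$$

The $\omega_t$ are martingale differences. Let $W_{i,t}=\frac1K\sum_k\mathbb E\|c^i_{k,t}-y_k^\star\|^2$, so that $W_{m+1,t}\le1$. Then

$$\mathbb E\|e_n\|^2\lesssim\sum_{i\le m}\sum_{t<n}(A^{n-1-t})_{1i}^2\Big[\epsilon_i^2(W_{i,t}+W_{i+1,t})+\frac{L\sigma^2}{T_i^2}\Big].$$

For $i\le m$, convexity gives $W_{i,t+1}\le(1-p/T_i)W_{i,t}+Y_{t+1}^2/T_i$. By (9), $W_{i,t}\le\pi_{i,t}+CX$ for $t\le n$, where

$$\pi_{i,t}=\Big(1-\frac p{T_i}\Big)^t+\frac1{T_i}\sum_{\tau=1}^t\Big(1-\frac p{T_i}\Big)^{t-\tau}\lambda_0^\tau,\qquad\sum_{t\ge0}\pi_{i,t}\lesssim T_i.$$

Using (11) and $T_i\le T_{i+1}$, we obtain

$$\mathbb E\|e_n\|^2\lesssim\epsilon_m+\sum_{i\le m}\Big(\epsilon_i^2T_{i+1}+\epsilon_iX+\frac{L\sigma^2}{T_i^2\epsilon_i}\Big).$$

The parameters satisfy $\epsilon_m=\epsilon_i^2T_{i+1}=\delta^2$, $\epsilon_i\le\delta$, and

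$$T_i^2\epsilon_i=\delta^{1+3/(4^m-1)}=L\sigma^2/\delta^2.$$

This proves (10).

For both algorithms, the error bound now follows from (9) and $\mathbb E\|w_n-w^\star\|^2\le2Y_n^2+2\mathbb E\|e_n\|^2$. The estimates above also bound the client-averaged second moments of $\hat y$ and of each $c^i$. In Algorithm 2, this uses that $c^i$ is $y$ times a number in $[0,1]$. In Algorithm 1, $T_i\le\delta^{-1/2}$ for $i\le m$, so $T_i\epsilon_i\le1$. The power bound follows. ∎

## Appendix B: Preliminaries for Proposition 1

From now on the links are noise-free, and we may assume $R<\infty$. Put

$$\ell=\log(1/\delta),\qquad\delta_n=\sqrt\Gamma\lambda^n+\delta.$$

Choose a positive integer $n_0\lesssim\ell$ such that $\delta_n\le2\delta$ for $n\ge n_0$.

A superscript $(k)$ denotes the run with $\theta_k=1$ and all other data zero. By linearity and symmetry, (3) gives

$$\mathbb E(Kw_n^{(k)}-1)^2=\mathrm{NMSE}_n\le\delta_n^2,\qquad\sum_k\mathbb E\|u_{1,t}^{(k)}\|^2\le P.\tag{12}$$

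Let $\bar u_t^{(k)}=\mathbb Eu_{1,t}^{(k)}$. In the run with data $(1,-1,0,\dots,0)$, the average client state starts at zero. The mean server state therefore stays zero, and the mean state of client 1 is $\bar F^tc_0$. Consequently,

$$\bar u_t=\bar u_t^{(1)}-\bar u_t^{(2)},\qquad\|\bar u_t\|\le\sqrt{2P}.$$

If the recursion with matrix $M_0$ starts from $(0,c)$ at time $t$, its output at time $n$ is

$$\sum_{\tau\ge t}g_{n-\tau}U\bar F^{\tau-t}c.\tag{13}$$

To see this, subtract $(0,\bar F^{\tau-t}c)$ from the state at time $\tau$. The remainder starts at zero and follows the same recursion with input $(pBU\bar F^{\tau-t}c,0)$.

In particular, $K\mathbb Ew_n^{(1)}=\sum_{\tau\ge0} g_{n-\tau}\bar u_\tau$, and by (12) this is within $\delta_n$ of $1$. Let $g(z)=\sum_jg_jz^j$. For $z=1-s\in(0,1)$, summation and the Cauchy–Schwarz inequality give

$$s\sum_{t\ge0}z^tg(z)\bar u_t=1+O(s+\delta),\qquad\|g(z)\|\le\sqrt{R/s}.\tag{14}$$

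## Appendix C: Proof of Proposition 1 for Frozen Clients

An extra selection advances a frozen client's message sequence. We use this to relate the time scales of the messages to those of the server, and then count dimensions.

*Step 1: The effect of one selection.* Define

$$r_{t,n}=\sum_{\tau\ge t}g_{n-\tau}\bar u_\tau,\qquad\Delta_{t,n}=r_{t,n}-r_{t,n-1}.$$

Consider the run with data $(1,-1,0,\dots,0)$. By (12), $\mathbb E(Kw_n)^2\le4\delta_n^2$. Changing $a_{1,t}$ from $0$ to $1$ changes the mean server state and mean average client state at time $t+1$ by $\frac1K(B\bar u_t,F\bar F^tc_0)$. Since $pF=\bar F-I$, formula (13) gives

$$p\big(\mathbb E[Kw_n\mid a_{1,t}=1]-\mathbb E[Kw_n\mid a_{1,t}=0]\big)=g_{n-t}\bar u_t+\sum_{\tau>t}g_{n-\tau}(\bar u_\tau-\bar u_{\tau-1})=\Delta_{t,n}.$$

The variables $(a_{1,t}-p)/\sqrt{p(1-p)}$ are orthonormal. Bessel's inequality yields

$$\sum_t\Delta_{t,n}^2\le\frac{4p}{1-p}\delta_n^2.\tag{15}$$

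*Step 2: Relating the time scales.* For $0<s\le\delta$, $z=1-s$, and an integer $T\ge n_0$, put

$$\phi_s=s\,g(z),\qquad v_T=\frac1T\sum_{t=T+1}^{2T}\sum_{\tau=0}^{t-1}\bar u_\tau.$$

We claim that

$$|\phi_sv_T|\lesssim\sqrt{Rs}\,T,\qquad|\phi_sv_T-1|\lesssim\frac\delta{s\sqrt T}+\delta\sqrt s\,T.\tag{16}$$

The first bound follows from (14). For the second, let

$$b_t=\sum_{\tau\ge t}z^{\tau-t}\phi_s\bar u_\tau=\sum_{n>t}z^{n-t}\Delta_{t,n}.$$

By (14), $b_0=1+O(\delta)$. By (15), $|b_t|\lesssim1+\delta/s\lesssim\delta/s$ for all $t$. The Cauchy–Schwarz inequality gives $b_t^2\le s^{-1}\sum_{n>t}z^{n-t}\Delta_{t,n}^2$, so (15) also implies

$$\sum_{t=n_0}^{2T}b_t^2\lesssim\frac{\delta^2}s\sum_{n\ge0}z^{\max\{n-2T,0\}}\lesssim\frac{\delta^2}s\Big(T+\frac1s\Big).$$

Since $\phi_s\bar u_t=b_t-zb_{t+1}$, we have

$$\phi_s\sum_{\tau=0}^{t-1}\bar u_\tau=b_0-b_t+s\sum_{\tau=1}^tb_\tau.$$

Average over $T<t\le2T$. Using the pointwise bound before $n_0$ and the Cauchy–Schwarz inequality afterwards, we get

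$$|\phi_sv_T-1|\lesssim n_0\delta+\frac\delta{\sqrt s}+\frac\delta{s\sqrt T}+\delta\sqrt s\,T+\delta\sqrt T.$$

Here $n_0\delta\lesssim\sqrt\delta\le\delta/\sqrt s$. Both $\delta/\sqrt s$ and $\delta\sqrt T$ are weighted geometric means of the third and fourth terms. This proves (16).

*Step 3: A matrix of rank at most $m$.* Let $\Lambda=\lceil\ell^2\rceil$, and let $N$ be the largest integer with $\Lambda^{N+1}\le\delta^{-1/2}$. For small $\delta$, we have $1\le N+1\le\ell$ and $\Lambda\ge n_0$. For $0\le i,j\le N$, set

$$s_i=\delta\Lambda^{-2i},\qquad t_j=\Lambda^{4j+2},\qquad\Phi_{ij}=\phi_{s_i}(v_{t_j}-v_{t_{j-1}}),$$

with the convention $v_{t_{-1}}=0$. Every $\phi_s$ lies in the row space of $B$, so $\operatorname{rank}\Phi\le m$.

Define $\nu$ by $\Lambda^\nu=\Lambda^4\sqrt{R\delta}$, and put $\omega_{ij}=\Lambda^{\nu+4j-i-1}$. From (16),

$$
\begin{aligned}
|\Phi_{ij}|&\lesssim\omega_{ij}/\Lambda&&\text{for all }i,j,\\
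\sum_{j\le i}\Phi_{ij}&=1+O(1/\Lambda)&&\text{for all }i,\\
|\Phi_{ij}|&\lesssim1/\Lambda+\delta^{3/2}\Lambda^{3-\nu}\omega_{ij}&&\text{for }j>i.
\end{aligned}\tag{17}
$$

In each row $i$, choose a *pivot*: an entry of largest modulus among the columns $j\le i$. By the second line of (17), its modulus is at least $1/(2\ell)$.

Start from row $N$. Whenever the current pivot lies in a column $j>0$, move to row $j-1$. List the visited pivots $(i_l,j_l)$, $l=1,\dots,r$, in increasing order, and put $j_{r+1}=N+1$. Then

$$j_1=0,\qquad j_l\le i_l=j_{l+1}-1.$$

The first line of (17) gives $\omega_{i_lj_l}\gtrsim\Lambda/\ell$, so $\omega_{i_lj_l}\ge1$ for small $\delta$. That is, $j_{l+1}\le4j_l+\nu$. In particular, $\nu\ge j_2\ge1$, and

$$j_l\le\nu\,\frac{4^{l-1}-1}3,\qquad l\le r+1.\tag{18}$$

*Step 4: Counting the pivots.* If $r\le m$, then (18) gives

$$\Lambda^{\nu(4^m-1)}\ge\Lambda^{3(N+1)}\ge\delta^{-3/2}\Lambda^{-3}.$$

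Now suppose that $r\ge m+1$. The submatrix with rows $i_1,\dots,i_{m+1}$ and columns $j_1,\dots,j_{m+1}$ is singular. By the third line of (17), we can write it as $\Phi'+\Phi''$ with the following properties:

- $\Phi''$ is supported strictly above the diagonal, with entries $O(\delta^{3/2}\Lambda^{3-\nu}\omega_{ij})$.
- The entries of $\Phi'$ above the diagonal are $O(1/\Lambda)$.
- Each entry of either part has modulus at most $|\Phi_{ij}|\le\omega_{ij}$.

Divide each row of $\Phi'$ by its diagonal entry, which is a pivot. The entries below the diagonal then have modulus at most $1$, and those above it are $O(\ell/\Lambda)=O(1/\ell)$. Every nonidentity permutation uses an entry above the diagonal. Hence $|\det\Phi'|\gtrsim\ell^{-m-1}$.

On the other hand, $\det(\Phi'+\Phi'')=0$, and every term in the expansion of $\det(\Phi'+\Phi'')-\det\Phi'$ contains an entry of $\Phi''$. The product of the weights $\omega_{ij}$ along any permutation equals $\Lambda^S$, where

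$$S=\sum_{l=1}^{m+1}(\nu+4j_l-j_{l+1}).$$

Therefore $|\det\Phi'|\lesssim\delta^{3/2}\Lambda^{3+S-\nu}$. By $j_{m+2}\ge j_{m+1}$ and (18),

$$S-\nu\le m\nu+3\sum_{l=1}^mj_l+2j_{m+1}\le\nu(4^m-1).$$

In both cases, we conclude that

$$\Lambda^{\nu(4^m-1)}\gtrsim\delta^{-3/2}\Lambda^{-3}\ell^{-m-1}.$$

By the definition of $\nu$, this gives $R\gtrsim\delta^{-1-3/(4^m-1)}\ell^{-\kappa}$ for a constant $\kappa$. The exponent of $\delta$ equals $2-4/\alpha_m^{\rm F}$. ∎

## Appendix D: Proof of Proposition 1 with Continual Local Updates

A client may remain unselected for several rounds after sending a message, and it cannot correct that message in the meantime. Late messages must therefore have almost no short-term effect.

**Lemma 1:** For $1\le i\le K$, $j\ge1$, and $u\in\{\bar u_t^{(1)},\bar u_t^{(2)},\bar u_t\}$,

$$|g_j^{[i]}u|\lesssim(1-p)^{-ij/2}\delta_t.$$

*Proof:* In run $k\in\{1,2\}$, condition on clients $1,\dots,i$ being unselected in rounds $t+1,\dots,t+j-1$, and on the value of $a_{1,t}$. The two conditional means of $x_{t+1}$ differ by $B\bar u_t^{(k)}/K$. The change in the state of client 1 does not affect $w_{t+j}$. Hence the two conditional means of $Kw_{t+j}$ differ by $g_j^{[i]}\bar u_t^{(k)}/p$.

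Each conditioning event has probability at least $p(1-p)^{ij}$. By (12), each conditional mean is within $\delta_t/\sqrt{p(1-p)^{ij}}$ of $1$. The claim for $\bar u_t$ follows by subtraction. ∎

### Case (b)

*Step 1: An effective early message.* Choose a constant $n_1\ge1$ with $\sqrt\Gamma\lambda^{n_1}\le1/4$, and let $\delta\le1/4$. Let $Z_t$ be the mean of $Kw^{(1)}_{n_1}$ when client 1 is kept unselected from round $t$ on. Then $Z_0=0$ and $Z_{n_1}\ge1/2$. As in Lemma 1,

$$Z_{t+1}-Z_t=g^{[1]}_{n_1-t}\bar u_t^{(1)}.$$

Hence some $u^\circ=\bar u_t^{(1)}$ satisfies

$$\|u^\circ\|\le\sqrt P,\qquad\max_{j\le n_1}|g_j^{[1]}u^\circ|\ge\frac1{2n_1}.$$

*Step 2: Factorization.* We work with formal power series. Let $H(z)=pz\,h^\top(I-zA)^{-1}B$ and $E(z)=V+pzU(I-z\bar F)^{-1}G$. Since $D=h^\top$, the feedback loop passes through the scalar $w_n$. Eliminating the states gives

$$g^{[i]}(z)=\frac{H(z)}{1-(1-\frac iK)H(z)E(z)}=\psi_i(z)\Psi(z).\tag{19}$$

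Here $\psi_i$ is a scalar series, and $\Psi(z)=h^\top\operatorname{adj}(I-zA)B$ is a row of polynomials of degree less than $m$.

Put $Q=\Psi u^\circ$ and $Q_t=\Psi\bar u_t$. By Step 1, $Q\ne0$. Equation (19) gives

$$(g^{[i]}u^\circ)\,Q_t=(g^{[i]}\bar u_t)\,Q,\qquad i=0,1.\tag{20}$$

*Step 3: Late messages have small numerators.* For a polynomial, let $\|\cdot\|$ be the Euclidean norm of its coefficients. Truncate (20) with $i=1$ at degree $n_2=n_1+m-1$. By Lemma 1, the right-hand side has norm $\lesssim\delta_t\|Q\|$.

By Lemma 1 and Step 1, the truncation of $g^{[1]}u^\circ$ lies in a fixed compact set of polynomials. Every $f$ in this set has a coefficient of degree at most $n_1$ with modulus at least $1/(2n_1)$. If $Q'\ne0$ has degree less than $m$, the lowest-order nonzero term of $fQ'$ thus has degree at most $n_2$. By compactness, the truncation of $fQ'$ has norm $\gtrsim\|Q'\|$. It follows that

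$$\|Q_t\|\lesssim\delta_t\|Q\|.$$

*Step 4: The noise gain.* Let $\epsilon=\delta^{1/m}$. Lagrange interpolation at the points $1-\epsilon(1+l/m)$, $0\le l<m$, shows that one of them, say $z$, satisfies $|Q(z)|\gtrsim\epsilon^{m-1}\|Q\|$.

Since $R<\infty$, identity (20) with $i=0$ holds numerically at $z$. For $t\ge n_0$, it gives

$$|g(z)\bar u_t|\lesssim\delta\epsilon^{1-m}\|g(z)\|.$$

For $t<n_0$, we use $|g(z)\bar u_t|\lesssim\|g(z)\|$. By (14),

$$\frac1\epsilon\lesssim(n_0+\delta\epsilon^{-m})\|g(z)\|\lesssim\ell\sqrt{R/\epsilon}.$$

Thus $R\gtrsim\delta^{-1/m}\ell^{-2}$, and $-1/m=2-4/\alpha_m^{\rm C}$. ∎

### Case (c)

Let $m'=m+d\le K$. The matrix $M_i$ is affine in $i$, so $g_j^{[i]}$ is a polynomial in $i$ of degree less than $j$. Extrapolating Lemma 1 from $i=1,\dots,m'$ to $i=0$ gives

$$|g_j\bar u_t|\lesssim\delta_t,\qquad j\le m'.$$

Write $g(z)=\Xi(z)/\chi(z)$ in lowest terms. Here $\Xi$ is a row of polynomials, $\chi$ is a scalar polynomial with $\chi(0)=1$, and all degrees are at most $m'$. Since $R<\infty$, $\chi$ has no zero in the open unit disk. It is therefore a product of at most $m'$ factors $1-\vartheta z$ with $|\vartheta|\le1$. So its coefficients are bounded by $2^{m'}$, and $|\chi(1-\epsilon)|\ge\epsilon^{m'}$ for $\epsilon\in(0,1)$.

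The polynomial $\Xi\bar u_t=\chi\,g\bar u_t$ is determined by $\chi$ and by the $g_j\bar u_t$ with $j\le m'$. Its coefficients are thus $O(\delta_t)$, and $|g(1-\epsilon)\bar u_t|\lesssim\delta_t\epsilon^{-m'}$. Splitting the sum in (14) at $n_0$ gives, for small $\epsilon$,

$$\frac1\epsilon\lesssim\ell\sqrt{R/\epsilon}+\delta\epsilon^{-m'-1}.$$

Take $\epsilon=C'\delta^{1/m'}$ with $C'$ large enough to absorb the last term. Then $R\gtrsim\delta^{-1/m'}\ell^{-2}$. ∎

## References

[1] E. Lari, R. Arablouei, V. C. Gogineni, and S. Werner, "Noise-robust and resource-efficient ADMM-based federated learning," arXiv:2409.13451, 2024.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

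[4] D. A. E. Acar et al., "Federated learning based on dynamic regularization," in *Proc. ICLR*, 2021.

[5] Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen, "FedDR: Randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization," in *Proc. NeurIPS*, 2021.

[6] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," arXiv:2101.02198, 2021.

[7] A. Upadhyay and A. Hashemi, "Improved convergence analysis and SNR control strategies for federated learning in the presence of noise," arXiv:2307.07406, 2023.

[8] S. Zhao and Y. Liu, "Federated learning with heavy-tailed gradient noise and communication noise: A variance-reduction based algorithm," arXiv:2606.22466, 2026.

[9] S. M. Shah and R. Bollapragada, "A stochastic gradient tracking algorithm for decentralized optimization with inexact communication," arXiv:2307.14942, 2023.

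[10] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, 2007.

[11] J. Wang and N. Elia, "Distributed averaging algorithms resilient to communication noise and dropouts," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[12] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization with packet loss," arXiv:2308.07246, 2023.

[13] R. A. Freeman, P. Yang, and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," in *Proc. IEEE CDC*, 2006.

[14] A. Dezhboro, F. Maleki, A. Adibi, E. Amini, and J. E. Ramirez-Marquez, "Convergence of Byzantine-resilient gradient tracking via probabilistic edge dropout," arXiv:2604.00449, 2026.

[15] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," *IEEE Trans. Autom. Control*, 2025.

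[16] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *Proc. NeurIPS*, 2020.

[17] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[18] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, 2003.

[19] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Efficient federated learning against heterogeneous and non-stationary client unavailability," in *Proc. NeurIPS*, 2024.
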